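# The number of routing templates needed to approximate dynamic routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust network design, a classical compromise between static and dynamic routing is to cover the uncertainty set by $N$ subsets, each with its own routing template. We study how large $N$ must be, in the worst case, for the cost to come within a factor $\alpha$ of dynamic routing. Flows are fractional, and costs are linear and non-negative.

For undirected networks with $n$ nodes and any fixed $\alpha\in(2t-1,2t+1)$, where $t$ is a positive integer, we prove that the required $\ln N$ lies between $\Omega(\gamma_t(n))$ and $O(\gamma_t(n)\ln^3 n)$. Here $\gamma_t(n)$ is the maximum number of edges in an $n$-node graph with no cycle of length at most $2t$. In particular, with $\exp(n^\beta)$ templates, the worst-case ratio tends to $1$ for $\beta>2$, to $3$ for $3/2<\beta<2$, to $5$ for $4/3<\beta<3/2$, and to $7$ for $5/4<\beta<4/3$. The upper bound uses only recursive cuts by hyperplanes. The lower bound allows arbitrary covers, with an affine or volume routing on each subset.

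For directed networks with $|K|$ commodities and $\alpha\ge 8$, we show that the required $\ln N$ is of order $|K|/\alpha^2$, up to rounding and one factor $\ln n$.

**Keywords:** Robust optimization; Network design; Routing template; Finite adaptability; Girth.

## 1 Introduction

The capacities of a network are chosen before its traffic is known. Robust network design asks for the cheapest capacities that can carry every demand vector of an uncertainty set $\mathcal D$. The answer depends on how far the routing may adapt. Dynamic routing chooses a new flow for each demand vector. Static routing, studied by Ben-Ameur and Kerivin [6], fixes one template, which tells each commodity how to split its demand among paths.

The worst-case ratio between these two extremes is known. It is $\Theta(\log n)$ in undirected networks with $n$ nodes, see Goyal et al. [17] and Räcke [25]. In directed networks with commodity set $K$, Al-Najjar et al. [2] prove the bound $O(\sqrt{|K|})$, which matches examples of Azar et al. [4] and Ene et al. [15]. The dynamic optimum itself is NP-hard to approximate within any constant [1].

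Much less is known about the schemes in between. Ben-Ameur [5] cuts $\mathcal D$ by hyperplanes and gives each part a template, see also [8]. Scutellà [26] allows arbitrary covers. Ouorou and Vial [23] let the flow be affine in the demand, and Ben-Ameur and Żotkiewicz [7] let the paths of a commodity depend on its volume. Poss [24] compares these routing sets, and gives small examples in which each of two templates, volume routing and affine routing beats the other two. This leaves open the question that motivates them all: how much of the gap to dynamic routing can they close, and with how many subsets?

General results on finite adaptability, introduced by Bertsimas and Caramanis [10], do not answer it. Kedad-Sidhoum et al. [19] prove convergence under a continuity assumption. El Housni and Goyal [14] show that polynomially many subsets are of little help for a class of packing problems. Cummings et al. [13] coordinate the agents of a separable convex program by broadcasting one rounded price per coupling constraint. For networks, this suggests a number of subsets exponential in the number of links, which can be of order $n^2$.

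We determine the worst-case trade-off, up to logarithmic factors in the logarithm of the number of subsets, for every fixed ratio above one that is not an odd integer in undirected networks, and for every ratio of at least 8 in directed networks. The undirected trade-off turns out to be the one between the size and the stretch of graph spanners [3], although the problem puts no constraint on path lengths.

Section 2 defines the routing sets and summarizes the results. Section 3 proves the upper bounds, and Section 4 gives matching instances. Section 5 discusses what remains open.

## 2 Robust network design

### 2.1 Problem formulation

Let $G=(V,E)$ be a directed or undirected graph with at most $n$ nodes, $n\ge2$, and no loops or parallel links. An undirected link consists of two opposite arcs that share one capacity. The commodities $k\in K$ are distinct source-destination pairs, each joined by a path. Thus $|E|,|K|\le n^2$.

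A *flow for* $d\in\mathbb R_+^K$ consists of a non-negative flow $f^k$ of value $d^k$ for each commodity $k$. Flows may contain cycles. We write $f^k_e$ for the total flow of $k$ on link $e$.

The uncertainty set $\mathcal D\subset\mathbb R^K_+$ is non-empty, compact and convex. A *routing* assigns a flow $f(d)$ to each $d\in\mathcal D$, and $\mathcal F$ is the set of all routings. For $\mathcal F'\subseteq\mathcal F$, let $\mathcal X(\mathcal F')$ be the set of capacity allocations $x\in\mathbb R_+^E$ for which some $f\in\mathcal F'$ satisfies
$$\sum_{k\in K}f^k_e(d)\le x_e\qquad\text{for all } e\in E,\ d\in\mathcal D .$$
Given costs $\kappa\in\mathbb R_+^E$, we set $opt(\mathcal F')=\inf\{\kappa\cdot x: x\in\mathcal X(\mathcal F')\}$.

### 2.2 Routing frameworks

A *routing template* $y$ consists of a unit flow $y^k$ for each commodity. It routes $d$ by $f^k(d)=d^ky^k$.

#### 2.2.1 Covers delimited by hyperplanes

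A routing belongs to $\mathcal F^{N|}$ if $\mathcal D$ can be cut recursively by hyperplanes into at most $N$ cells, with one template used on each cell. In our constructions each template respects the capacities on its whole closed cell, so ties on boundaries do not matter.

#### 2.2.2 Arbitrary covers

A routing belongs to $\mathcal F^N$ if $\mathcal D$ is the union of at most $N$ arbitrary subsets, with one template used on each.

#### 2.2.3 Covers with separable routings

A routing belongs to $\mathcal F^{N,\mathrm{sep}}$ if $\mathcal D$ is the union of at most $N$ arbitrary subsets, on each of which
$$f(d)=\sum_{h\in K}g_h(d^h)$$
for some vector-valued functions $g_h$. These functions are unrestricted and may change from one subset to another. Already for $N=1$, this set contains static routing, affine routing, volume routing and the two simplified volume routings studied in [24]. We have
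$$\mathcal F^{N|}\subseteq\mathcal F^N\subseteq\mathcal F^{N,\mathrm{sep}}\subseteq\mathcal F .$$

The preprint version of [24] states that $\mathcal X(\mathcal F^{2|})=\mathcal X(\mathcal F^2)$. We do not use this statement. Its proof separates the two differences of the covering sets by a hyperplane, which is impossible when the sets cross as in [19, Example 3].

### 2.3 Contributions of this paper

Let $\rho(n,N)$ be the supremum of $opt(\mathcal F^N)/opt(\mathcal F)$ over undirected instances with at most $n$ nodes and $opt(\mathcal F)>0$. Define $\rho^{|}$ and $\rho^{\mathrm{sep}}$ in the same way, so that $\rho^{\mathrm{sep}}\le\rho\le\rho^{|}$.

Let $\gamma_t(n)$ be the maximum number of edges in a simple $n$-node graph with no cycle of length at most $2t$. We use the classical bounds
$$\Omega_t\big(n^{1+1/(2t-1)}\big)\le\gamma_t(n)\le n^{1+1/t}+n. \tag{1}$$
Erdős's girth conjecture asserts that $\gamma_t(n)=\Theta(n^{1+1/t})$, and this is known for $t=1,2,3,5$. See [16] for these facts. Our results are as follows.

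**(a)** Fix an integer $t\ge1$ and $\alpha\in(2t-1,2t+1)$. For large $n$, the least $N$ with $\rho(n,N)\le\alpha$ satisfies
$$\Omega(\gamma_t(n))\le\ln N\le O(\gamma_t(n)\ln^3n),$$
with constants depending on $\alpha$. The same holds for $\rho^{|}$ and $\rho^{\mathrm{sep}}$ (Theorems 1 and 3). No conjecture is assumed. For $N=\lceil\exp(n^\beta)\rceil$, the three ratios have the following limits (Corollary 1).

| $\beta$ | $(2,\infty)$ | $(3/2,2)$ | $(4/3,3/2)$ | $(5/4,4/3)$ | $(7/6,6/5)$ |
|---|---|---|---|---|---|
| limit | 1 | 3 | 5 | 7 | 11 |

**(b)** If $\ln N=nw$ with $\ln^6n\le w\le n$, then $\rho(n,N)$ and $\rho^{|}(n,N)$ are $\Theta(\ln n/\ln w)$ (Theorem 4).

**(c)** In directed networks, $(|E|+1)^{\lfloor64|K|/\alpha^2\rfloor}$ cells achieve any ratio $\alpha\ge8$. Some directed instances need $2^{\lfloor|K|/(576\alpha^2)\rfloor}$ templates, even with arbitrary covers and with the uncertainty set of Bertsimas and Sim [11] (Theorems 2 and 5).

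## 3 Upper bounds on optimal costs

In this section we fix $x\in\mathcal X(\mathcal F)$ and show that $\alpha x\in\mathcal X(\mathcal F^{N|})$ for suitable $\alpha$ and $N$. This gives $opt(\mathcal F^{N|})\le\alpha\,opt(\mathcal F)$ for every cost vector.

We may assume $x>0$. Indeed, links of capacity zero can be deleted, and any commodity that becomes disconnected has zero demand throughout $\mathcal D$.

The *congestion* of a flow $f$ is $\max_e\sum_kf^k_e/x_e$. A demand vector is *routable* if it has a flow of congestion at most 1. The routable vectors form a convex, down-closed set that contains $\mathcal D$. The *peak* of a single-commodity flow $\varphi$ is
$$\operatorname{pk}(\varphi)=\max_e\varphi_e/x_e .$$

### 3.1 Methodology

We guess a demand vector and use a template suited to the guess. The demand vectors that overload a given link under this template form a half-space. We cut off that half-space and guess again inside it. A potential function bounds the number of guesses, as in the mistake bounds of Littlestone [22] and of Hardt and Rothblum [18].

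For a differentiable function $\Phi$, let
$$\Delta(z',z)=\Phi(z')-\Phi(z)-\nabla\Phi(z)\cdot(z'-z)$$
be its Bregman divergence.

**Lemma 1.** *Let $Z\subset\mathcal D\times\mathbb R^K$ be a compact convex set that projects onto $\mathcal D$. Let $\Phi$ be differentiable near $Z$, with $\max_Z\Phi-\min_Z\Phi\le\Lambda$, and let $\alpha,\delta>0$. Suppose that each $z\in Z$ has a template $y(z)$ such that, for all $z'=(d',u')\in Z$ and $e\in E$,*
$$\sum_kd'^k\,y^k_e(z)\ge\alpha x_e\quad\Longrightarrow\quad\Delta(z',z)\ge\delta. \tag{2}$$
*Then $\alpha x\in\mathcal X(\mathcal F^{N|})$ for $N=(|E|+1)^{\lfloor\Lambda/\delta\rfloor}$.*

*Proof.* For a non-empty compact convex $C\subseteq\mathcal D$, let $z_C$ minimize $\Phi$ over the convex set $Z_C=\{(d,u)\in Z:d\in C\}$. We prove the following by induction on $j\ge0$. If $\Phi(z_C)>\max_Z\Phi-(j+1)\delta$, then $C$ can be cut into at most $(|E|+1)^j$ cells, each served by one template within $\alpha x$. The lemma is the case $C=\mathcal D$, $j=\lfloor\Lambda/\delta\rfloor$.

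Go through the links in order. For each $e$, cut from what remains of $C$ the closed part $C_e$ where $\sum_kd^ky^k_e(z_C)\ge\alpha x_e$, unless this part is empty. The closed cell left at the end is served by $y(z_C)$.

Let $z'\in Z_{C_e}$. Optimality of $z_C$ gives $\nabla\Phi(z_C)\cdot(z'-z_C)\ge0$, so (2) yields $\Phi(z')\ge\Phi(z_C)+\delta$. If $j=0$, every $C_e$ is therefore empty. If $j\geq 1$, every non-empty $C_e$ satisfies the hypothesis for $j-1$. The number of cells is then at most $1+|E|(|E|+1)^{j-1}\le(|E|+1)^j$. □

We verify (2) with the following inequality. If $a_k,r_k\ge0$ and $\sum_ka_k\le\sigma\le\alpha\le\sum_ka_kr_k$, then
$$\sum_ka_k(\sqrt{r_k}-1)^2\ge(\sqrt\alpha-\sqrt\sigma)^2. \tag{3}$$
This is the triangle inequality for the Euclidean vectors $(\sqrt{a_kr_k})_k$ and $(\sqrt{a_k})_k$.

### 3.2 Undirected networks

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ be undirected, let $t\ge1$ be an integer, and let $0<\varepsilon\le1$. If*
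$$\ln N\ge C\varepsilon^{-2}\gamma_t(n)\ln^3(n/\varepsilon),$$
*then $(1+\varepsilon)(2t-1)x\in\mathcal X(\mathcal F^{N|})$ for every $x\in\mathcal X(\mathcal F)$.*

The main step is to reroute the network in itself so that the sum of the peaks is small. We combine the greedy spanner of Althöfer et al. [3] with the duality between congestion and stretch used by Räcke [25]. Stacking several spanners is an idea used by Koutis [21], and the contraction of large edges follows Benczúr and Karger [9]. Chuzhoy and Parter [12] study a related notion of low-congestion spanner, with congestion $n^{O(1/t)}$ or more.

**Lemma 2.** *Let $G$ be undirected with capacities $x>0$, let $t\ge1$ be an integer, and let $0<\theta\le1$. Put $M=4+16\gamma_t(n)\ln(n^4/\theta)$. There are unit flows $\varphi^e$ between the ends of each edge $e$ such that*
$$\sum_ex_e\varphi^e_{e'}\le(2t-1+\theta)x_{e'}\quad\text{for all }e'\in E,\qquad\qquad\sum_ex_e\operatorname{pk}(\varphi^e)\le M .$$

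*Proof.* The families $(\varphi^e)$ that satisfy the second inequality form a compact convex set. By separation, it suffices to find in this set, for each $\ell\in\mathbb R_+^E$, a family with
$$\sum_ex_e\,(\ell\cdot\varphi^e)\le(2t-1+\theta)\,\ell\cdot x. \tag{4}$$

*Construction.* For each real *level* $\tau>0$, call an edge $e$ *big* if $x_e\ge n^2\tau/\theta$. Let $G_\tau$ be the multigraph obtained by contracting the big edges. We maintain a set $E_\tau$ of edges of $G_\tau$, initially empty.

Process the edges in non-decreasing order of $\ell_e$. The edge $e$ considers the levels in $[x_e,n^2x_e]$, at none of which it is big. Such a level $\tau$ is *free* for $e$ if the current $E_\tau$ contains no path of $G_\tau$ with at most $2t-1$ edges between the ends of $e$. In particular, $\tau$ is not free if the ends of $e$ are merged in $G_\tau$.

Let $T_e$ be the least $T\le n^2x_e$ for which the free levels in $[x_e,T]$ have measure $x_e$. If there is none, let $T_e=n^2x_e$. In both cases $T_e\ge2x_e$. Insert $e$ into $E_\tau$ for every free $\tau\in[x_e,T_e]$.

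For $\tau\in[x_e,T_e]$, choose a simple path $\pi_{e,\tau}$ of $G$ between the ends of $e$. If $\tau$ is free, take $e$ itself. Otherwise take a path made of big edges and at most $2t-1$ earlier edges of $E_\tau$. All choices can be made piecewise constant in $\tau$. Let $\varphi^e$ be the average of $\pi_{e,\tau}$ over $\tau\in[x_e,T_e]$.

*Lengths.* The path $\pi_{e,\tau}$ has at most $2t-1$ edges that are not big, each of length at most $\ell_e$. Each of its big edges $e'$ satisfies $x_e\le\theta x_{e'}/n^2$. Hence
$$x_e(\ell\cdot\varphi^e)\le(2t-1)x_e\ell_e+\theta n^{-2}\,\ell\cdot x .$$
Summing over $e$ gives (4).

*Peaks.* From now on, $E_\tau$ denotes the final set. An edge $e'$ lies on $\pi_{e,\tau}$ only if it belongs to $E_\tau$ or is big at level $\tau$. Each of these holds on a set of levels of measure at most $x_{e'}$. Therefore
$$\operatorname{pk}(\varphi^e)\le\frac2{T_e-x_e}\le\frac4{T_e}.$$
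Either $x_e/T_e=n^{-2}$, or $e$ was inserted at a set of levels of measure $x_e$, all at most $T_e$. Consequently,
$$\sum_e\frac{x_e}{T_e}\le1+\int_0^\infty|E_\tau|\,\frac{d\tau}\tau. \tag{5}$$

In $G_\tau$, the set $E_\tau$ has no loop, no parallel pair and no cycle of length at most $2t$, because $\tau$ would not have been free for the last edge of such a cycle. Suppose that $E_\tau$ touches $n_\tau>0$ nodes of $G_\tau$. Taking $\lfloor n/n_\tau\rfloor$ disjoint copies of it shows that $|E_\tau|\le2n_\tau\gamma_t(n)/n$.

Let $c(s)$ be the number of components of $(V,\{e:x_e\ge s\})$. The graph $G_\tau$ has $c(n^2\tau/\theta)$ nodes. The edges of $E_\tau$ have capacity at least $\tau/n^2$, and they contain a forest of $G_\tau$ with at least $n_\tau/2$ edges. Thus
$$n_\tau\le2\big(c(n^2\tau/\theta)-c(\tau/n^2)\big).$$
The function $c$ is a non-decreasing step function with total increase less than $n$. Each unit of increase contributes $\ln(n^4/\theta)$ to $\int\big(c(n^2\tau/\theta)-c(\tau/n^2)\big)\,d\tau/\tau$. The integral in (5) is therefore at most $4\gamma_t(n)\ln(n^4/\theta)$, which proves the bound $M$. □

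*Proof of Theorem 1.* Apply Lemma 2 with $\theta=\varepsilon/8$. In a flow of congestion at most 1, replace each unit that crosses an edge $e$ by $\varphi^e$, oriented in the same direction. Peaks are subadditive, so:

(∗) Every routable vector has a flow $f$ of congestion at most $2t-1+\theta$ with $\sum_k\operatorname{pk}(f^k)\le M$.

Let $\lambda_k$ be the maximum flow value of commodity $k$ alone within $x$. Put
$$b^k=\theta\lambda_k/|K|,\qquad\sigma=(1+\theta)(2t-1+\theta).$$
Let $Z$ be the set of pairs $(d,u)$ with $d\in\mathcal D$ such that

- $u_k\le\sigma$ for all $k$, and $\sum_ku_k\le2M$;
- $d+b$ has a flow $f$ of congestion at most $\sigma$ with $\operatorname{pk}(f^k)\le u_k$ for all $k$.

This set is compact and convex. For $d\in\mathcal D$, the vector $(d+b)/(1+\theta)$ is a convex combination of routable vectors. Hence $Z$ projects onto $\mathcal D$, by (∗).

For $z=(d,u)\in Z$, choose such a flow $f$ and set $y^k(z)=f^k/(d^k+b^k)$. Define
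$$q_k=\frac{d^k+b^k}{\lambda_k},\qquad\Phi(z)=\sum_ku_k\ln\frac{u_k^2}{q_k}.$$
The flow $f^k/u_k$ fits within $x$, so $\theta/|K|\le q_k\le u_k\le\sigma$. We can therefore take $\Lambda=4M\ln(\sigma^2|K|/\theta)$.

Let $z'=(d',u')\in Z$ and $r_k=q'_k/q_k$. A direct computation gives
$$\Delta(z',z)=\sum_k\Big(2u'_k\ln\frac{u'_k}{u_k\sqrt{r_k}}-2u'_k+u_k+u_kr_k\Big)\ \ge\ \sum_ku_k(\sqrt{r_k}-1)^2, \tag{6}$$
where the inequality uses $s\ln(s/s')\ge s-s'$ for $s,s'>0$.

Put $\alpha=(1+\theta)^2\sigma$, and suppose that $\sum_kd'^ky^k_e(z)\ge\alpha x_e$. The numbers $a_k=f^k_e/x_e$ satisfy $a_k\le u_k$, $\sum_ka_k\le\sigma$ and $\sum_ka_kr_k\ge\alpha$. By (3) and (6), condition (2) holds with $\delta=\theta^2\sigma$.

Since $\sigma\ge1$, Lemma 1 gives $\alpha x\in\mathcal X(\mathcal F^{N|})$ with
$$\ln N\le\frac{4M\ln(\sigma^2|K|/\theta)}{\theta^2\sigma}\,\ln(|E|+1)=O\big(\varepsilon^{-2}\gamma_t(n)\ln^3(n/\varepsilon)\big).$$
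Finally, $\alpha\le(1+\theta)^4(2t-1)\le(1+\varepsilon)(2t-1)$. □

### 3.3 Directed networks

Lemma 2 is not available in directed networks. Instead, we reserve capacity for a base demand that is proportionally fair in the sense of Kelly [20], and we guess only the excess over this base.

**Theorem 2.** *Let $G$ be directed or undirected, let $\alpha\ge8$, and let $N=(|E|+1)^{\lfloor64|K|/\alpha^2\rfloor}$. Then $\alpha x\in\mathcal X(\mathcal F^{N|})$ for every $x\in\mathcal X(\mathcal F)$.*

For $\alpha>8\sqrt{|K|}$ we get $N=1$, which recovers the $O(\sqrt{|K|})$ bound of [2].

*Proof.* Put $\sigma=\alpha/8\ge1$. Let $B$ be the set of demand vectors that have a flow of congestion at most $\sigma$ in which every commodity has peak at most 1. This set is compact and contains a positive vector. Let $b$ maximize $\sum_k\ln b^k$ over $B$, and let $g$ be a corresponding flow. We claim that
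$$\sum_k\frac{(d^k-b^k)^+}{b^k}\le\frac{|K|}\sigma\qquad\text{for all }d\in\mathcal D. \tag{7}$$

Let $f$ be a flow for $d$ of congestion at most 1, and let $0\le s\le1/2$. Give commodity $k$ the flow $(1-s/\sigma-s)g^k+sf^k$ if $d^k>b^k$, and the flow $(1-s/\sigma)g^k$ otherwise. The congestion is at most $(1-s/\sigma)\sigma+s=\sigma$, and all peaks are at most 1. Hence $(1-s/\sigma)b+s(d-b)^+\in B$. The derivative of the objective at $s=0$ must be non-positive, which is (7).

Let $Z$ be the set of pairs $(d,u)$ with $d\in\mathcal D$ such that

- $u_k\ge1$ and $d^k\le u_kb^k$ for all $k$, and $\sum_k(u_k-1)\le|K|/\sigma$;
- the vector $((u_k-1)b^k)_k$ is routable.

This set is compact and convex. By (7), the choice $u_k=\max(1,d^k/b^k)$ shows that it projects onto $\mathcal D$. For $z=(d,u)\in Z$, let $f$ be a flow for $((u_k-1)b^k)_k$ of congestion at most 1, and set $y^k(z)=(g^k+f^k)/(u_kb^k)$.

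Take $\Phi(z)=-\sum_k\ln u_k$, for which $\Lambda=|K|/\sigma$ is valid. With $r_k=u'_k/u_k$, the inequality $\ln r\le2(\sqrt r-1)$ gives
$$\Delta(z',z)=\sum_k(r_k-1-\ln r_k)\ge\sum_k(\sqrt{r_k}-1)^2 .$$

Suppose that $\sum_kd'^ky^k_e(z)\ge\alpha x_e$. The numbers $a_k=(g^k_e+f^k_e)/x_e$ satisfy $a_k\le2$, $\sum_ka_k\le2\sigma$ and $\sum_ka_kr_k\ge8\sigma$. By (3),
$$\Delta(z',z)\ge\tfrac12\big(\sqrt{8\sigma}-\sqrt{2\sigma}\big)^2=\sigma .$$
Lemma 1 applies with $\Lambda/\delta=|K|/\sigma^2=64|K|/\alpha^2$. □

## 4 Instances that need many subsets

Our instances have regular traffic, which is best sent on direct links, and rare surges, which need detours. A routing that does not know where the surges are must either buy large direct links or send the regular traffic on detours too.

We first show that, in a dense enough graph, rare surges are cheap for dynamic routing. For a graph $H$ and $E_0\subseteq E(H)$, consider vectors $z\in\mathbb R_+^{E_0}$, where $z_e$ is a demand between the ends of $e$. Let $\mathcal S_\theta$ be the set of those that can be routed in $H$ with load at most $\theta$ on every edge. It is a down-closed polytope.

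**Lemma 3.** *Let $0<\theta\le1/2$, and let $\nu$ be large enough in terms of $\theta$. Let $H$ have $\nu$ nodes and $m\ge\gamma_r(\nu)\ln^5\nu$ edges, for some integer $r\ge1$. Let $1\le L\le\ln\nu$ and $\eta=\theta/(12rL)$. Then there is a set $E_0$ of at least $(1-\theta)m$ edges with the following property. If the $z_e$, $e\in E_0$, are independent, equal to $L$ with probability $\eta$ and to $0$ otherwise, then $z\in\mathcal S_\theta$ with probability at least $1/2$.*

*Proof.* Apply Lemma 2 to $H$ with unit capacities, with $r$ in place of $t$ and $1$ in place of $\theta$. The flows $\varphi^e$ put a total load of at most $2r$ on each edge, and their peaks sum to $O(m/\ln^4\nu)$. Let $E_0=\{e:\operatorname{pk}(\varphi^e)\le\ln^{-3}\nu\}$. This set omits $O(m/\ln\nu)\le\theta m$ edges.

Route $z_e$ along $\varphi^e$. The load of an edge is a sum of independent variables in $[0,\ln^{-2}\nu]$, with mean at most $2rL\eta=\theta/6$. By the Chernoff bound, it exceeds $\theta$ with probability at most $2^{-\theta\ln^2\nu}$. A union bound over the edges completes the proof. □

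### 4.1 Undirected networks, fixed ratios

**Theorem 3.** *For every integer $t\ge1$ and every $0<\varepsilon<1$, there is $c>0$ with the following property. For all large $n$, some undirected instance with at most $n$ nodes and a polytope $\mathcal D$ satisfies*
$$opt(\mathcal F^{N,\mathrm{sep}})\ge(1-\varepsilon)(2t+1)\,opt(\mathcal F)>0\qquad\text{whenever }\ln N\le c\,\gamma_t(n).$$

An affine routing may use the demands of all other commodities to detect a surge. The next lemma shows that, on a large subset, this cannot work for most commodities.

Fix an integer $P\ge2$, and reals $0<\theta<1/3$ and $0<\eta\le\theta/4$. Let $\Omega\subseteq\{0,1\}^P$ consist of $\mathbf 0$, $\mathbf 1$ and the $P$ unit vectors. Give probability $\eta$ to each of $\mathbf 0$ and $\mathbf 1$, and probability $(1-2\eta)/P$ to each unit vector. For a finite set $I$ of *blocks*, let $\mu$ be the product measure on $\Omega^I$.

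**Lemma 4.** *There is $c'>0$, depending only on $P,\theta,\eta$, with the following property. If $A\subseteq\Omega^I$ and $\mu(A)>2\exp(-c'|I|)$, then there are a point $\bar d\in\operatorname{conv}(A)$ and a set $I_1$ of at least $(1-3\theta)|I|$ blocks such that, for each $e\in I_1$, some representation of $\bar d$ as a convex combination of points of $A$ gives weight at least $(1-\theta)/P$ to points whose block $e$ equals $\mathbf 1$.*

*Proof.* Draw $T$ independent points from $\mu$, and let $W$ be their sum. Put $h=(1-\theta)T/P$. Call a block *low* if one of its $P$ coordinates in $W$ is less than $h$.

Each coordinate has mean at least $(1-\theta/2)/P$ under $\mu$. We can thus fix $T$, independently of $I$, so that each block is low with probability at most $\theta$. By Hoeffding's inequality, the probability that at least $2\theta|I|$ blocks are low is at most $\exp(-2\theta^2|I|)$.

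Condition on a value of $W$ with fewer than $2\theta|I|$ low blocks. Each block carries a tuple in $\Omega^T$, and these tuples remain independent. Every tuple with the prescribed sum has conditional probability at least $p=\min(\eta,(1-2\eta)/P)^T$.

If a block is not low, some tuple with its prescribed sum contains $\mathbf 1$ at least $h$ times. Indeed, a tuple with that sum and fewer than $h$ copies of $\mathbf 1$ contains every unit vector. We can then replace these $P$ unit vectors by one copy of $\mathbf 1$ and $P-1$ copies of $\mathbf 0$, and repeat.

Suppose that the conclusion of the lemma fails. It fails in particular for $\bar d=W/T$. So there are more than $3\theta|I|$ blocks $e$ for which no $T$ points of $A$ with sum $W$ show $\mathbf 1$ at least $h$ times in block $e$. More than $\theta|I|$ of these blocks are not low. If all $T$ sampled points lie in $A$, each of these blocks must avoid one specified tuple. This has conditional probability at most $(1-p)^{\theta|I|}$. Hence
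$$\mu(A)^T\le\exp(-2\theta^2|I|)+\exp(-p\theta|I|),$$
which contradicts the hypothesis when $c'=\min(2\theta^2,p\theta)/T$. □

*Proof of Theorem 3.* Put $\theta=\varepsilon/7$, $P=\lceil(2t+1)/\theta\rceil$ and $\nu=\lfloor n/(P+1)\rfloor$.

*The graph.* Take a graph attaining $\gamma_t(\nu)$, and let $H$ be a spanning bipartite subgraph with $m\ge\gamma_t(\nu)/2$ edges. Every cycle of $H$ has length at least $2t+2$. Choosing $\nu$ random nodes in a graph attaining $\gamma_t(n)$ shows that
$$\gamma_t(\nu)\ge\frac{\nu(\nu-1)}{n(n-1)}\gamma_t(n),$$
so $m=\Omega(\gamma_t(n))$. By (1), $m\ge\gamma_{2t}(\nu)\ln^5\nu$ for large $n$. Let $E_0$ and $\eta$ be given by Lemma 3 with $r=2t$ and $L=P$.

To obtain $G$, attach $P$ leaves $v_1,\dots,v_P$ to each node $v$ of $H$. Edges of $H$ cost 1, and leaf edges cost 0.

*The demands.* For each $e=vv'\in E_0$, create a block of $P$ commodities, where commodity $(e,i)$ goes from $v_i$ to $v'_i$. Let
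$$\mathcal D=\Big\{d\in[0,1]^K:\ \text{some } z\in\mathcal S_\theta\text{ satisfies }\sum_id^{(e,i)}\le1+z_e\text{ for all }e\in E_0\Big\}.$$
Dynamic routing can send the first unit of each block on its own edge, and the rest within an additional capacity $\theta$. Thus
$$0<opt(\mathcal F)\le(1+\theta)m. \tag{8}$$

*A large subset.* Take $I=E_0$ in Lemma 4. Lemma 3 gives $\mu(\mathcal D\cap\Omega^I)\ge1/2$. Choose $c$ so that, for large $n$, the condition $\ln N\le c\gamma_t(n)$ implies $N<\frac14\exp(c'|I|)$.

Let $f\in\mathcal F^{N,\mathrm{sep}}$ respect capacities $x$ of cost $X$. One of the $N$ subsets meets $\Omega^I$ in a set $A$ with $\mu(A)\ge1/(2N)>2\exp(-c'|I|)$. Let $\bar d$ and $I_1$ be given by Lemma 4.

A separable function agrees with an affine function on $\{0,1\}^K$. This is the observation behind [24, Theorem 3]. So for each $e\in E_0$ there is an affine function $R_e$ that equals, on $A$, the total flow of the commodities of block $e$ summed over the edges of $H$ other than $e$. We have
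$$R_e\ge0,\qquad\sum_{e\in E_0}R_e\le X \tag{9}$$
on $A$, and hence at $\bar d$.

*The cost of detours.* Suppose that $d\in A$ has block $e$ equal to $\mathbf 1$. Decompose the flows of this block into simple paths and cycles. The paths through $e$ carry at most $x_e$ of the $P$ units. Every other path uses at least $2t+1$ edges of $H$. Hence $R_e(d)\ge(2t+1)(P-x_e)^+$.

Since $R_e$ is affine and non-negative on $A$, Lemma 4 gives
$$R_e(\bar d)\ge(1-\theta)(2t+1)(1-x_e/P)\qquad\text{for all }e\in I_1 .$$
Sum over $I_1$, and use (9) and $(2t+1)/P\le\theta$. This yields
$$X\ge(1-\theta)(2t+1)|I_1|-\theta X .$$
Together with $|I_1|\ge(1-3\theta)(1-\theta)m$ and (8), we obtain
$$\frac X{opt(\mathcal F)}\ge(2t+1)\frac{(1-\theta)^2(1-3\theta)}{(1+\theta)^2}\ge(2t+1)(1-7\theta).\qquad\square$$

Theorems 1 and 3 prove the bounds in statement (a) of Section 2.3. They also show that the girth conjecture, at the level of exponents, is equivalent to a statement about routing templates.

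**Corollary 1.** *Let $N=\lceil\exp(n^\beta)\rceil$. If $\beta>2$, then $\rho(n,N)\to1$. Moreover, for each integer $t\ge1$, the following are equivalent:*

1. *$\gamma_t(n)=n^{1+1/t-o(1)}$;*
2. *$\rho(n,N)\to2t+1$ for every $\beta$ with $1+\frac1{t+1}<\beta<1+\frac1t$.*

*Both hold for $t=1,2,3,5$. The same statements are true for $\rho^{|}$ and $\rho^{\mathrm{sep}}$.*

*Proof.* The case $\beta>2$ is Theorem 1 with $t=1$. If statement 1 holds, then for each $\varepsilon$ and large $n$, Theorem 3 applies with $t$, and by (1) Theorem 1 applies with $t+1$. This gives statement 2.

If statement 1 fails, then $\gamma_t(n)\le n^{\beta'}$ for some $\beta'<1+1/t$ and infinitely many $n$. For $\beta>\beta'$, Theorem 1 gives $\liminf\rho^{|}(n,N)\le2t-1$, so statement 2 fails. □

### 4.2 Undirected networks, growing ratios

The constant $c$ in Theorem 3 decreases quickly with $t$. For templates, a simpler argument remains useful when $t$ grows with $n$.

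**Theorem 4.** *Let $n$ be large, and let $\ln N=nw$ with $\ln^6n\le w\le n$. Then $\rho(n,N)$ and $\rho^{|}(n,N)$ are $\Theta(\ln n/\ln w)$, with absolute constants.*

*Proof.* For the upper bound, take $t=\lceil3\ln n/\ln w\rceil$. By (1), $\gamma_t(n)\le2nw^{1/3}$. Since $w^{2/3}\ge\ln^4n$, Theorem 1 applies with $\varepsilon=1$.

For the lower bound, take $t=\lfloor\ln n/(4\ln w)\rfloor$. We may assume $t\ge1$, because $\rho\ge1$. A random $n$-node graph with edge probability $w^2/n$ has $(n-1)w^2/2$ edges in expectation. Its expected number of cycles of length at most $2t$ is at most $2w^{4t}\le2n$. Deleting an edge from each such cycle shows that some graph $H$ without these cycles has $m\ge nw^2/4$ edges.

Apply Lemma 3 with $\theta=1/2$, $L=t$ and $r=\lceil\ln n\rceil$, noting that $\gamma_r(n)\le4n$. Then $\eta=\Omega(\ln^{-2}n)$. Let $G=H$ with unit costs, create one commodity between the ends of each $e\in E_0$, and let $\mathcal D=\mathbf 1+\mathcal S_{1/2}$. We have $opt(\mathcal F)\le3m/2$.

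Suppose that some $x\in\mathcal X(\mathcal F^N)$ costs at most $tm/16$. Then at most $m/8$ edges have $x_e\ge t/2$. Consider a template that serves some $d\in\mathcal D$. A commodity that sends at least half of its demand on paths other than its own edge uses at least $t$ units of capacity in total. There are at most $m/16$ such commodities.

Hence at least $m/4$ commodities send more than half of their demand on their own edge, and have $x_e<t/2$. The template fails as soon as one of them has demand $1+t$. With $z$ as in Lemma 3, it therefore serves $\mathbf 1+z$ with probability at most $\exp(-\eta m/4)$. It follows that $N\ge\frac12\exp(\eta m/4)$, so $\ln N=\Omega(nw^2/\ln^2n)$. This contradicts $\ln N=nw$. Thus $\rho(n,N)\ge t/24$. □

### 4.3 Directed networks

We use the graph of Ene et al. [15, Theorem 2.6], with the uncertainty set of Bertsimas and Sim.

**Theorem 5.** *Let $\alpha\ge1$, and let $p\ge1$ be an integer. There is a directed instance with $2p+2$ nodes, $|K|=p^2$ commodities and a Bertsimas–Sim uncertainty set such that $opt(\mathcal F^N)>\alpha\,opt(\mathcal F)$ whenever $N<2^{\lfloor|K|/(576\alpha^2)\rfloor}$.*

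*Proof.* Put $L=24\alpha$ and $\Gamma=\lfloor|K|/L^2\rfloor$. Take $p$ sources and $p$ destinations. Each source-destination pair is a commodity and has a direct arc of cost 1. Add a *bypass* arc of cost $L$ between two new nodes. Arcs of cost 0 join every source to its tail, and its head to every destination. Let
$$\mathcal D=\Big\{d\in[1,1+L]^K:\ \sum_k\frac{d^k-1}L\le\Gamma\Big\}.$$
Sending one unit of each commodity directly, and the rest through the bypass, gives $opt(\mathcal F)\le|K|+L^2\Gamma\le2|K|$.

Suppose that some $x\in\mathcal X(\mathcal F^N)$ costs at most $3\alpha|K|=L|K|/8$. Then at most $|K|/4$ direct arcs have capacity $L/2$ or more. All demands are at least 1, so in any template that is used, at most $|K|/4$ commodities send half or more of their demand through the bypass. Each template thus has a set of at least $|K|/2$ commodities, any one of which overloads its direct arc when its demand is $1+L$.

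Consider the vectors of $\mathcal D$ with $\Gamma$ coordinates equal to $1+L$ and the others equal to 1. One template serves at most a fraction $2^{-\Gamma}$ of them, so $N\ge2^\Gamma$. For smaller $N$, we conclude that $opt(\mathcal F^N)\ge3\alpha|K|>\alpha\,opt(\mathcal F)$. □

## 5 Concluding remarks

In undirected networks, the number of subsets needed for a fixed ratio $\alpha>1$, other than an odd integer, is governed by the extremal function for girth. Up to a factor $O(\ln^3n)$ in its logarithm, this number is the same for the most restrictive scheme considered here, templates on cells cut by hyperplanes, and for the most permissive one, separable routings on arbitrary covers. These are worst-case statements. On a given instance the routing sets can differ, as the examples of [24] show.

The proof of Lemma 1 also says how to select a template without measuring the demand vector. One applies the current template, observes the first link whose load reaches its capacity, and switches accordingly. For fixed $\varepsilon$ and a fixed demand vector, the scheme of Theorem 1 switches $O(\gamma_t(n)\ln^2n)$ times. The construction starts from a given $x\in\mathcal X(\mathcal F)$, so it is not an approximation algorithm for $opt(\mathcal F)$.

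Several questions remain. We have not removed the logarithmic factors, treated ratios exactly equal to an odd integer, or determined $\rho(n,N)$ for $\ln N<n\ln^6n$. Our directed lower bound covers templates only. Finally, our undirected instances use purpose-built polytopes, and we do not know whether the odd-integer thresholds persist for the uncertainty set of Bertsimas and Sim.
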